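# The minimum memory of exact distributed optimization algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine how many real numbers $N$ agents must store in order to minimize a sum of local costs on $\mathbb R^n$ exactly. We consider time-invariant algorithms, designed for a known connected undirected graph $\mathcal G$, that use one gradient evaluation and one exchange with the neighbors per iteration. The algorithms may be nonlinear. They must be differentiable at a fixed point and recover from small perturbations of the costs, with states that stay near that point. We prove that the minimum is $(N-1)n+d_n(\mathcal G)$, where $d_n(\mathcal G)$ is the length of the shortest linear code that can be decoded and checked within the neighborhoods of the graph. A linear algorithm attains the minimum. For Lipschitz gradients and a small constant step-size, it converges at a linear rate from every initial state when the sum is strongly convex. It also converges locally at every nondegenerate local minimizer, and the individual costs need not be convex. For $n=1$, the minimum is $N-1$ plus the weakly connected domination number. For $\kappa$-regular, $\kappa$-connected graphs and $n$ divisible by $\kappa$, it is $(1+1/\kappa)(N-1)n$, whereas the standard exact algorithms store at least $2Nn$ numbers.

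## I. INTRODUCTION

In sensor networks, multi-robot systems and distributed learning, the memory of the agents limits the size of the problems they can solve. A common formulation of such problems is

$$\min_{x\in\mathbb R^n} f(x)=\sum_{i=1}^N f_i(x),$$

where agent $i$ knows only $f_i$ and communicates only with its neighbors.

The consensus-based algorithms

$$x_{i,k+1}=\sum_j a_{ij}x_{j,k}-\alpha\nabla f_i(x_{i,k}),\qquad x_{i,k+1}=\sum_j a_{ij}\big[x_{j,k}-\alpha\nabla f_j(x_{j,k})\big],\tag{1}$$

studied in [2] and [3], store one vector per agent. Matei and Baras [1] call them $(A_2)$ and $(A_3)$. They show that with a constant step-size both generally miss the minimizer, although $(A_3)$ is exact on the complete graph. They also propose an exact algorithm $(A_1)$,

$$\mathbf x_{k+1}=\mathbf x_k-\alpha[\nabla F(\mathbf x_k)+\mathbf L'\boldsymbol\lambda_k],\qquad \boldsymbol\lambda_{k+1}=\boldsymbol\lambda_k+\alpha\mathbf L\mathbf x_k,\tag{2}$$

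where $F(\mathbf x)=\sum_i f_i(x_i)$ and $\mathbf L$ is a graph Laplacian. This is the method of [4], applied to a lifted problem with equality constraints. It converges locally if every $\nabla^2f_i(x^*)$ is positive definite, and it can diverge if only their sum is [5].

Algorithm $(A_1)$ stores two vectors per agent. Later exact algorithms, such as EXTRA [6], gradient tracking [7] and NIDS [8], store at least as many. The complete graph shows that this doubling is not always needed. We ask how much memory exactness requires on a given graph.

Several partial answers are known. Qu and Li [7] rule out linear convergence for a class of one-vector updates. Sundararajan, Van Scoy and Lessard [9] give a canonical form for linear algorithms in which all agents run the same two-vector recursion. The closest lower bounds are those on *minimal lifting* in operator splitting, initiated by Ryu [10]. Malitsky and Tam [11] prove that $N-1$ vectors are necessary and sufficient for frugal resolvent splittings, and Morin, Banert and Giselsson [12] include forward evaluations. These bounds concern linear schemes with scalar coefficients. They do not limit how far information travels during an iteration, so the graph does not enter them. The memory of centralized first-order methods is studied in [13].

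In this paper we answer the question for every connected undirected graph and every dimension. The answer applies to time-invariant algorithms with one exchange per iteration that are locally exact in the sense of Definition 2.1. We characterize the possible allocations of memory among the agents, and we show that the smallest total is

$$M_n(\mathcal G)=(N-1)n+d_n(\mathcal G).$$

The lower bound is a converse to the derivation of (2): from every such algorithm, linear or not, one can extract a lifted problem with local equality constraints. The upper bound turns every such lifted problem into an algorithm that needs no convexity of the individual costs. Three consequences follow.

- One vector per agent suffices if and only if some agent is adjacent to all the others.
- An average of less than one and a half vectors per agent suffices on every connected graph.
- On a $\kappa$-connected graph, $n+\lceil n/\kappa\rceil$ numbers per agent suffice. If the graph is also $\kappa$-regular and $\kappa$ divides $n$, the optimal total is $(1+1/\kappa)(N-1)n$.

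Counting real coordinates under a smoothness assumption goes back to Mount and Reiter [14] and Abelson [15]. Our codes for $\kappa$-connected graphs use the generic-coefficient argument of linear network coding [16].

Section II defines the model. Section III introduces the lifted problems and the algorithm, which is analyzed in Sections IV and V. Section VI proves the lower bound and the main theorem. Section VII relates the minimum to the connectivity of the graph, and Section VIII treats directed graphs. An example and conclusions follow.

*Notation and definitions:* A prime denotes transposition, $\otimes$ is the Kronecker product and $\mathbb 1$ is the vector of ones. Null$(A)$ and Range$(A)$ are the nullspace and range of $A$. A symbol without its agent index denotes the stacked vector or matrix, unless it is declared block diagonal. Blocks may have zero rows or columns. A local minimizer $x^*$ is *nondegenerate* if the $f_i$ are twice continuously differentiable near $x^*$ and $\nabla^2 f(x^*)\succ0$.

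## II. PROBLEM DESCRIPTION

### A. Communication model

The $N\ge2$ agents are the nodes of a fixed graph $\mathcal G$. The set of neighbors of agent $i$ is $\mathcal N_i$, and $\mathcal N[i]=\mathcal N_i\cup\{i\}$. Suppose that each coordinate of a vector is held by one agent. A function of this vector is *local at $i$* if it depends only on the coordinates held in $\mathcal N[i]$.

The graph is *$\kappa$-connected* if $N>\kappa$ and it remains connected after any $\kappa-1$ nodes are deleted.

### B. Optimization model

The agents want to solve

$$(P_1)\qquad \min_{x\in\mathbb R^n} f(x)=\sum_{i=1}^N f_i(x).$$

**Assumption 2.1:**

(a) The functions $f_i$ are continuously differentiable.

(b) Agent $i$ accesses the costs only by evaluating $\nabla f_i$.

(c) The graph $\mathcal G$ is undirected and connected.

We keep this assumption throughout, except that (c) is replaced in Section VIII.

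### C. Distributed algorithms

Agent $i$ has a state $s_{i,k}\in\mathbb R^{m_i}$, which consists of everything it holds when it transmits at time $k$. An *algorithm* is a recursion

$$x_{i,k}=\chi_i(s_k),\qquad s_{i,k+1}=\psi_i\big(s_k,\nabla f_i(x_{i,k})\big),\tag{3}$$

where $\chi_i$ and $\psi_i$ are local at $i$ as functions of $s_k$. The point $x_{i,k}$, at which the gradient is evaluated, is the *estimate* of agent $i$. The maps may differ among agents and may be designed with knowledge of $\mathcal G$ and $n$. They do not depend on $k$.

We call $(m_1,\dots,m_N)$ the *memory profile* and $\sum_i m_i$ the *memory*. Fixed coefficients and temporary workspace within an update are not counted.

Algorithm $(A_1)$ has $m_i=2n$, and $(A_2)$ has $m_i=n$. Algorithm $(A_3)$ also has $m_i=n$, its state being the transmitted vector $x_i-\alpha\nabla f_i(x_i)$.

A lower bound needs some regularity, because the digits of one real number can encode many others. We impose it near a single problem only.

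**Definition 2.1:** An algorithm is *locally exact* if there are costs $f_i$, a nondegenerate local minimizer $x^*$ of their sum, a state $s^*$, a constant $c$ and a sequence $\epsilon_k\to0$ with the following properties.

(a) Each $\chi_i$ is differentiable at $s^*$, and each $\psi_i$ is differentiable at $(s^*,\nabla f_i(x^*))$.

(b) For every sufficiently small $b\in\mathbb R^{Nn}$, the algorithm started at $s^*$ and run on the costs $f_i(x)-b_i'x$ satisfies

$$\|s_k-s^*\|\le c\|b\|,\qquad \|x_{i,k}-x^*(b)\|\le\epsilon_k\|b\|\tag{4}$$

for all $i$ and $k$. Here $x^*(b)$ is the local minimizer of the perturbed sum near $x^*$.

We denote by $M_n(\mathcal G)$ the smallest memory of a locally exact algorithm.

**Remark 2.1:** Taking $b=0$ shows that $s^*$ is a fixed point. A linear algorithm is locally exact whenever, from the zero state, it has bounded states and finds the minimizer for all costs $\frac12\|x\|^2-b_i'x$. This includes algorithms that rely on a conserved quantity, such as EXTRA and gradient tracking. A continuously differentiable algorithm is locally exact whenever it has an exponentially stable fixed point whose estimates equal $x^*(b)$ for all small $b$.

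## III. AN EQUIVALENT OPTIMIZATION PROBLEM WITH FEWER EQUALITY CONSTRAINTS

The lifted problem of [1] gives each agent a full copy of $x$. We give agent $i$ only some linear functions $C_ix$ of it.

**Definition 3.1:** A *code* on $\mathcal G$ is a family of matrices $C_i\in\mathbb R^{w_i\times n}$ with the following properties.

(a) For every $i$, the rows of the matrices $C_j$, $j\in\mathcal N[i]$, span $\mathbb R^n$.

(b) There are matrices $K_i$, local at $i$, such that Range$(C)$ = Null$(K)$.

The $c_i$ rows of $K_i$ are the *checks* of agent $i$. The *length* of the code is $w=\sum_iw_i$, and $d_n(\mathcal G)$ is the smallest possible length.

Since $C$ is injective, $K$ has rank $w-n$. Hence $\sum_i c_i\ge w-n$, and equality is obtained by deleting redundant checks.

**Proposition 3.1:** The matrices $C_i$ form a code if and only if the equations

$$C_j(x_i-x_j)=0,\qquad i=1,\dots,N,\quad j\in\mathcal N_i,\tag{5}$$

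imply $x_1=\dots=x_N$.

*Proof:* Let $C$ be a code, let (5) hold, and put $z_j=C_jx_j$. Then $z$ agrees with $Cx_i$ on $\mathcal N[i]$, so $K_iz=0$ for all $i$. Therefore $z=Cx$ for some $x$, and (a) gives $x_i=x$.

Conversely, suppose that (5) forces agreement. If $C_jx=0$ for all $j\in\mathcal N[i]$, then setting $x_i=x$ and all other vectors to zero solves (5). Hence $x=0$, which proves (a). Let the rows of $K_i$ span the linear relations satisfied by $(C_jx)_{j\in\mathcal N[i]}$ for all $x$. If $Kz=0$, there are vectors $x_i$ with $z_j=C_jx_i$ for $j\in\mathcal N[i]$. They satisfy (5), so they coincide and $z\in$ Range$(C)$. ∎

Fix a code and its checks. Without increasing any $c_i$, we may assume that:

- each $C_i$ has full row rank, by restricting $z_i$ to Range$(C_i)$;
- $K$ has full row rank, by deleting checks;
- $C'C=I$, by replacing $C$ with $C(C'C)^{-1/2}$.

In particular, $w_i\le n$. Agent $i$ completes the rows of $C_i$ to a basis, using $n-w_i$ rows held by its neighbors. Let $P_iz$ be the corresponding coordinates of $z$, and partition the inverse of the basis matrix as $[U_i\ \ V_i]$. The decoder

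$$Q_iz=U_iz_i+V_iP_iz$$

is local at $i$ and satisfies $Q_iC=I$. In stacked form, $Q=U+VP$, with $U$ and $V$ block diagonal. The substitution $z=Cx$ shows that $(P_1)$ is equivalent to

$$(P_2)\qquad \min_{z\in\mathbb R^w}\ \sum_i f_i(Q_iz),\qquad Kz=0 .$$

With $g=\nabla F(Qz)$, the gradient of this cost is $U'g+P'V'g$. Agent $i$ can apply $U_i'g_i$ immediately to its own coordinates. It needs to store only the $n-w_i$ numbers $V_i'g_i$, which are destined for its neighbors.

We also need damping that does not depend on the convexity of the $f_i$. The usual penalty $\|Kz\|^2$ would require information from two hops away. Instead, agents with $w_i<n$ add a combination of their check residuals to the numbers they already store. Agents with $w_i=n$ use a penalty on edges. Accordingly, let $E$ be block diagonal with blocks $E_i\in\mathbb R^{(n-w_i)\times c_i}$, let $R=EK$, and define the symmetric matrix $D$ by

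$$z'Dz=\sum_{i:\,w_i=n}\ \sum_{j\in\mathcal N_i}\|z_j-C_jC_i^{-1}z_i\|^2 .$$

Note that $KC=0$, $RC=0$ and $DC=0$. Algorithm $(A_4)$ is

$$\begin{aligned}
\mathbf x_k&=Qz_k,\qquad g_k=\nabla F(\mathbf x_k),\\
z_{k+1}&=z_k-\alpha U'g_k-(P+\varepsilon^{-1}R)'h_k-K'\lambda_k-\tau Dz_k,\\
h_{k+1}&=\alpha V'g_k+\tau\varepsilon Rz_k,\\
\lambda_{k+1}&=\lambda_k+\tau^2Kz_k .
\end{aligned}\tag{6}$$

The matrix $E$, a scaling of the rows of $K$, and the positive numbers $\varepsilon,\tau$ are chosen in the next section. They do not depend on the costs.

**Remark 3.1:** The $i$th block rows of $Q,P,K,R,D$ are local at $i$. Since $\mathcal G$ is undirected, so are those of $P',K',R'$. Thus (6) has the form (3). Agent $i$ stores $(z_i,h_i,\lambda_i)$, and therefore

$$m_i=w_i+(n-w_i)+c_i=n+c_i .\tag{7}$$

## IV. AUXILIARY RESULTS

The first result adapts the spectral argument of [1, Proposition 4.3] to a damping matrix that is only semidefinite.

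**Proposition 4.1:** The rows of $K$ can be rescaled, and $E$ can be chosen, so that all eigenvalues of

$$H_0=\begin{pmatrix}R'R+D&K'\\-K&0\end{pmatrix},$$

acting on Range$(K')\times\mathbb R^{w-n}$, have positive real parts.

*Proof:* There is nothing to prove if $w=n$. Otherwise, we first scale the rows so that the positive definite matrix $KK'$ has simple eigenvalues. This is done by induction on the number of rows. Appending a row with scale zero adds the eigenvalue $0$ to a list of distinct positive eigenvalues. The eigenvalues remain distinct when that scale is small and positive.

Let $y_1,\dots,y_{w-n}$ be real eigenvectors of $K'K$ that form a basis of Range$(K')$. For each $i$ with $w_i<n$, choose the first row of $E_i$ outside finitely many hyperplanes, so that $E_iK_iy_l\ne0$ whenever $K_iy_l\neq0$.

We claim that $(R'R+D)y_l\ne0$ for every $l$. Otherwise $Ry_l=0$ and $Dy_l=0$. The first equality gives $K_iy_l=0$ when $w_i<n$. When $w_i=n$, the second shows that $y_l$ agrees on $\mathcal N[i]$ with a vector of Range$(C)$, so again $K_iy_l=0$. Hence $Ky_l=0$, a contradiction.

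Now let $(y,\nu)$ be a complex eigenvector of $H_0$ with eigenvalue $\sigma$. Since $K'$ is injective, $y\ne0$. Moreover,

$$\mathrm{Re}(\sigma)\big(\|y\|^2+\|\nu\|^2\big)=\bar y'(R'R+D)y\ge0 .$$

If $\mathrm{Re}(\sigma)=0$, then $(R'R+D)y=0$, $K'\nu=\sigma y$ and $-Ky=\sigma\nu$. It follows that $K'Ky=-\sigma^2y$. Thus $y$ is a multiple of some $y_l$, which contradicts the claim. ∎

With $s=(z,h,\lambda)$, iteration (6) takes the form

$$s_{k+1}=As_k+\alpha Bg_k,\qquad \mathbf x_k=Xs_k,\qquad g_k=\nabla F(\mathbf x_k),\tag{8}$$

where $A,B,X$ do not depend on $\alpha$.

**Proposition 4.2:** For suitable $\varepsilon,\tau>0$, there are linear maps $W,Y,\Gamma$ such that:

(a) $AW=W$, $XW=\mathbb 1\otimes I$, $YA=Y$, $YW=I$ and $YBg=-\sum_ig_i$;

(b) $X\Gamma g=0$ and $A\Gamma g+Bg=\Gamma g$ whenever $\sum_ig_i=0$;

(c) the restriction of $A$ to Null$(Y)$ has spectral radius less than one.

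*Proof:* (a) Set

$$Wx=(Cx,0,0),\qquad Ys=C'z-C'P'h+\frac{\varepsilon}{\tau}C'P'E\lambda .$$

The identities involving $W$ are immediate. Substituting (6), the terms containing $C'P'EKz_k$ cancel, and we obtain

$$Ys_{k+1}=Ys_k-\alpha C'Q'g_k=Ys_k-\alpha\sum_i g_{i,k}.$$

This holds for arbitrary $s_k$ and $g_k$, which gives the remaining identities.

(b) If $\sum_ig_i=0$, then $Q'g\in\text{Range}(C)^\perp=\text{Range}(K')$. Define $\Gamma g=(0,V'g,\lambda)$, where $\lambda$ is the unique solution of

$$K'\lambda=-Q'g-\varepsilon^{-1}R'V'g .$$

Both identities follow by substitution.

(c) By (a), the state space is the direct sum of the invariant subspaces Range$(W)$ and Null$(Y)$. It is therefore enough to study $A$ modulo Range$(W)$. Let $\Pi$ be the orthogonal projection onto Range$(K')$. On the quotient, use the coordinates

$$y=\Pi z,\qquad \nu=\lambda/\tau,\qquad e=h/\tau-\varepsilon Ry .$$

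In these coordinates, $A$ acts by

$$\begin{pmatrix}y^+\\ \nu^+\end{pmatrix}=(I-\tau H_\varepsilon)\begin{pmatrix}y\\ \nu\end{pmatrix}-\tau\begin{pmatrix}\Pi(P+\varepsilon^{-1}R)'e\\0\end{pmatrix},\qquad e^+=\varepsilon R(y-y^+).$$

Here $H_\varepsilon$ is $H_0$ with $\varepsilon\Pi P'R$ added to its upper left block. Fix $\varepsilon$ so small that the eigenvalues of $H_\varepsilon$ have positive real parts. By Lyapunov's theorem, there are a norm and a constant $a>0$ such that $\|I-\tau H_\varepsilon\|\le1-a\tau$ for small $\tau$. The norms of the four blocks of the map $((y,\nu),e)\mapsto((y^+,\nu^+),e^+)$ are then bounded by the entries of

$$\begin{pmatrix}1-a\tau&a_1\tau\\ a_1\tau&a_1\tau\end{pmatrix},$$

for a constant $a_1$. This matrix has spectral radius less than one for small $\tau$. ∎

## V. CONVERGENCE ANALYSIS OF ALGORITHM $(A_4)$

We state the convergence theorem for every iteration with the three properties above, since we use it again in Section VIII.

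**Theorem 5.1:** Let iteration (8) satisfy (a)–(c) of Proposition 4.2. There is $\theta_0>0$, depending only on $A,B,X$, such that the following statements hold whenever all $\nabla f_i$ are $\ell$-Lipschitz and $0<\alpha\le\theta_0/\ell$.

(a) If $f$ is bounded below, then for every initial state and all $i,j$,

$$\sum_{k\ge0}\big(\|\nabla f(x_{i,k})\|^2+\|x_{i,k}-x_{j,k}\|^2\big)<\infty .$$

(b) If $f$ is $\mu$-strongly convex with minimizer $x^*$, then from every initial state, $s_k$ converges to $s^*=Wx^*+\alpha\Gamma\nabla F(\mathbb 1\otimes x^*)$ and each $x_{i,k}$ converges to $x^*$. The errors are $O\big((1-\alpha\mu/2)^{k/2}\big)$.

*Proof:* Write $\bar g=\frac1N\sum_ig_i$, and extend $\Gamma$ by $\Gamma g=\Gamma(g-\mathbb 1\otimes\bar g)$. Decompose the state uniquely as

$$s_k=Wy_k+\alpha\Gamma g_k+\eta_k,\qquad Y\eta_k=0 .$$

Choose a norm $|\cdot|$ on Null$(Y)$ in which $A$ is a strict contraction. Put $\theta=\alpha\ell\le1$ and $G_k=\|\nabla f(y_k)\|$. Until (11), all constants depend only on $A,B,X$.

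Since $\mathbf x_k=\mathbb 1\otimes y_k+X\eta_k$, we have

$$N\bar g_k=\nabla f(y_k)+O(\ell|\eta_k|).\tag{9}$$

Properties (a) and (b) of Proposition 4.2 give

$$s_{k+1}=Wy_k+\alpha\Gamma g_k+A\eta_k+\alpha B(\mathbb 1\otimes\bar g_k).\tag{10}$$

Thus $s_{k+1}-s_k=O(|\eta_k|+\alpha G_k)$, and consequently

$$\alpha(g_{k+1}-g_k)=O(\theta|\eta_k|+\theta\alpha G_k).$$

Subtract $\alpha\Gamma g_{k+1}$ from (10), and apply $Y$ and $I-WY$. Using (9), we get

$$y_{k+1}=y_k-\alpha\nabla f(y_k)+O(\theta|\eta_k|+\theta\alpha G_k),\qquad \eta_{k+1}=A\eta_k+O(\theta|\eta_k|+\alpha G_k).$$

The gradient of $f$ is $N\ell$-Lipschitz. For small $\theta$, the descent lemma and Young's inequality yield constants $a_1,a_2>0$ and $\delta\in(0,1)$ such that

$$f(y_{k+1})\le f(y_k)-\frac\alpha2G_k^2+a_1\alpha\ell^2|\eta_k|^2,\qquad |\eta_{k+1}|^2\le(1-\delta)|\eta_k|^2+a_2\alpha^2G_k^2 .$$

Define

$$\Psi_k=f(y_k)-\inf f+\frac{2a_1}{\delta}\alpha\ell^2|\eta_k|^2 .$$

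If $2a_1a_2\theta^2/\delta\le1/4$, then

$$\Psi_{k+1}\le\Psi_k-\frac\alpha4G_k^2-a_1\alpha\ell^2|\eta_k|^2 .\tag{11}$$

Summing (11) and using $x_{i,k}=y_k+O(|\eta_k|)$ proves (a).

For (b), strong convexity gives $G_k^2\ge2\mu(f(y_k)-f(x^*))$. For small $\theta$, we also have $\alpha\mu\le N\theta\le\delta$. Hence (11) implies $\Psi_{k+1}\le(1-\alpha\mu/2)\Psi_k$. It follows that $y_k-x^*$ and $\eta_k$ decay at the stated rate. The same is then true of the errors in $\mathbf x_k$, $g_k$ and $s_k$. ∎

**Corollary 5.1:** Consider the iteration of Theorem 5.1. Let $x^*$ be a nondegenerate local minimizer, let $\|\nabla^2f_i(x^*)\|\le\ell$ for all $i$, and let $0<\alpha\le\theta_0/\ell$. If $s_0$ is sufficiently close to $s^*=Wx^*+\alpha\Gamma\nabla F(\mathbb 1\otimes x^*)$, all estimates converge to $x^*$ at a linear rate.

*Proof:* By Proposition 4.2, $s^*$ is a fixed point. The Jacobian of the iteration at $s^*$ is the iteration matrix for the second-order Taylor polynomials of the $f_i$. By Theorem 5.1(b), that affine iteration converges to $s^*$ from every state. Its spectral radius is therefore less than one, which gives local linear convergence. ∎

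Theorem 5.1(b) and Remark 2.1 also show that these algorithms are locally exact for $0<\alpha\le\theta_0$.

## VI. THE MINIMUM MEMORY OF AN EXACT ALGORITHM

We now show that every locally exact algorithm contains a code. The fixed-point equations alone may not provide the checks, because an algorithm can rely on a conserved quantity that no agent is able to verify. We therefore use discounted averages of its trajectories, which are determined entirely by local equations.

**Proposition 6.1:** If a locally exact algorithm has profile $(m_1,\dots,m_N)$, then $m_i\ge n$ for all $i$, and there is a code with $m_i-n$ checks at agent $i$.

*Proof:* *Step 1: linearization.* By the chain rule, the state $s_k$ in Definition 2.1 is differentiable with respect to $b$ at $b=0$. Its derivative $S_k$ satisfies

$$S_0=0,\qquad S_{k+1}=AS_k+B .$$

Here the $i$th block row of $A$ is local at $i$, and $B$ is block diagonal with blocks $B_i\in\mathbb R^{m_i\times n}$. The derivative of $x_{i,k}$ is $X_iS_k$, where $X_i$ is local at $i$. The derivative of $x^*(b)$ is the surjective map

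$$Tb=\nabla^2f(x^*)^{-1}\sum_ib_i .$$

From (4), $\|S_k\|\le c$ and $X_iS_k\to T$.

Suppose that $B_ib_i=0$, and set the other blocks of $b$ to zero. Then $S_kb=0$ for all $k$, so $Tb=0$ and $b_i=0$. Each $B_i$ is thus injective, and $m_i\ge n$.

*Step 2: discounted averages.* For $0<t<1$, define

$$S(t)=(1-t)\sum_{k\ge0}t^kS_{k+1}.$$

Then

$$(I-tA)S(t)=B,\qquad \|S(t)\|\le c,\qquad \lim_{t\uparrow1}X_iS(t)=T .\tag{12}$$

Choose a sequence $t\uparrow1$ along which $I-tA$ is invertible and $S(t)$ converges to a matrix $S$. In the rest of the proof, $t$ belongs to this sequence. We have $X_iS=T$ and $(I-A)S=B$. In particular, $S$ is injective.

*Step 3: removal of $(N-1)n$ coordinates.* The subspace $S\,\text{Null}(T)$ has dimension $(N-1)n$. We can therefore select a set $J$ of $(N-1)n$ state coordinates such that the coordinate projection $\pi_J$ is injective on this subspace. The square matrix

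$$\begin{pmatrix}T\\ \pi_JS\end{pmatrix}$$

is invertible, and it remains so when $S$ is replaced by $S(t)$ with $t$ close to one. Hence there is a unique matrix $Z(t)\in\mathbb R^{Nn\times n}$ with

$$TZ(t)=I,\qquad \pi_JS(t)Z(t)=0 .$$

The matrices $Z(t)$ converge, so (12) gives $X_iS(t)Z(t)\to I$. Fix $t$ so close to one that $X_iS(t)Z(t)$ is invertible for all $i$.

Let $C$ consist of the rows of $S(t)Z(t)$ outside $J$. Assign each row to the agent that holds the corresponding state coordinate. The rows in $J$ vanish and $X_i$ is local, so $X_iS(t)Z(t)x$ depends only on $(C_jx)_{j\in\mathcal N[i]}$. This proves Definition 3.1(a).

*Step 4: the checks.* Choose a matrix $\Lambda_i$ with $m_i-n$ rows such that Null$(\Lambda_i)$ = Range$(B_i)$. For a vector $z$ indexed by the coordinates outside $J$, let $\hat z$ be its extension by zero. Define

$$K_iz=\Lambda_i\big[(I-tA)\hat z\big]_i .$$

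This map is local at $i$. Since $B$ is block diagonal, $Kz=0$ if and only if $(I-tA)\hat z=Bb$ for some $b$. By (12), this is equivalent to $\hat z=S(t)b$. Such a $b$ satisfies $\pi_JS(t)b=0$, so $b=Z(t)Tb$ and $z=CTb$. Conversely, $z=Cx$ gives $\hat z=S(t)Z(t)x$. Hence Null$(K)$ = Range$(C)$. ∎

The lower bound matches (7) for every agent, which gives our main result.

**Theorem 6.1:** Let Assumption 2.1 hold. A locally exact algorithm with profile $(m_1,\dots,m_N)$ exists if and only if there is a code whose numbers of checks satisfy $n+c_i\le m_i$ for all $i$. Consequently,

$$\boxed{M_n(\mathcal G)=(N-1)n+d_n(\mathcal G).}$$

The minimum is attained by Algorithm $(A_4)$, with the guarantees of Theorem 5.1 and Corollary 5.1.

*Proof:* Necessity is Proposition 6.1. Sufficiency follows from (7) and Section V, with unused coordinates kept at zero.

Every code has $\sum_ic_i\ge w-n\ge d_n(\mathcal G)-n$. A shortest code with independent checks attains equality. Adding $Nn$ gives the formula. ∎

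## VII. COMMENTS ON MEMORY AND THE CONNECTIVITY OF THE NETWORK

In this section we evaluate the minimum. Placing two codes on disjoint groups of coordinates of $x$ gives

$$d_{n+p}\le d_n+d_p .\tag{13}$$

Also, the system (5) must have rank $(N-1)n$, and it consists of $\sum_j|\mathcal N_j|w_j$ scalar equations. If $\Delta$ is the maximum degree, it follows that

$$d_n(\mathcal G)\ge(N-1)n/\Delta .\tag{14}$$

A set of nodes is a *weakly connected dominating set* if the edges meeting it form a connected spanning subgraph [17]. We denote the smallest size of such a set by $\gamma_w(\mathcal G)$.

**Corollary 7.1:** Let Assumption 2.1 hold.

(a) $M_1(\mathcal G)=N-1+\gamma_w(\mathcal G)$.

(b) $Nn\le M_n(\mathcal G)\le(N-1+\lfloor N/2\rfloor)n$.

(c) $M_n(\mathcal G)=Nn$ if and only if some node is adjacent to all the others.

(d) If $\mathcal G$ is a tree whose largest matching has $\nu$ edges, then $M_n(\mathcal G)=(N-1+\nu)n$. In particular, paths attain the upper bound in (b).

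*Proof:* (a) For $n=1$, equations (5) impose agreement exactly along the edges meeting $\{j:C_j\ne0\}$. One row at each such node is enough.

(b) Definition 3.1(a) gives $d_n\ge n$. The smaller color class of a spanning tree meets all its edges, so $\gamma_w\le\lfloor N/2\rfloor$. By (13), $d_n\le n\gamma_w$.

(c) In a code of length $n$, every closed neighborhood must contain all the coordinates. Any node with $w_j>0$ is then adjacent to all the others. Conversely, such a node gives $\gamma_w=1$.

(d) Suppose that $w_i+w_j<n$ on an edge $\{i,j\}$. Choose $x\ne0$ with $C_ix=0$ and $C_jx=0$. Assigning $x$ to one side of the edge and zero to the other solves (5), a contradiction. Summing $w_i+w_j\ge n$ over a matching gives $d_n\ge n\nu$. By König's theorem, some set of $\nu$ nodes meets all edges, so $d_n\le n\gamma_w\le n\nu$. ∎

**Remark 7.1:** Part (c) identifies all graphs on which the exception found in [1] for $(A_3)$ can be reproduced by some algorithm with the same memory. Part (a) also settles the case of linear algorithms that combine whole vectors with scalar coefficients and are locally exact in every dimension. They need $N-1+\gamma_w(\mathcal G)$ vectors. This number is attained by tensoring the one-dimensional algorithm with $I_n$, which preserves the properties in Proposition 4.2.

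Splitting vectors among the agents can give a further saving.

**Theorem 7.1:** If $\mathcal G$ is $\kappa$-connected, Algorithm $(A_4)$ can be implemented with $m_i\le n+\lceil n/\kappa\rceil$ for all $i$. If $\mathcal G$ is also $\kappa$-regular and $\kappa$ divides $n$, then

$$M_n(\mathcal G)=\Big(1+\frac1\kappa\Big)(N-1)n .$$

*Proof:* First let $n=\kappa$. Give each agent one coordinate $z_j$, and choose a set $\mathcal S$ of $\kappa$ agents to hold the $\kappa$ entries of $x$. Give every other agent the single check

$$z_j=\sum_{l\in\mathcal N_j}\phi_{jl}z_l .\tag{15}$$

The determinant of this system in the unknowns $(z_j)_{j\notin\mathcal S}$ is a polynomial in $\phi$ that equals one at $\phi=0$. Where it is nonzero, the solution is $z=C(\phi)x$, and Definition 3.1(b) holds.

Fix $i$. By Menger's theorem, any two sets of at least $\kappa$ nodes are joined by $\kappa$ disjoint paths, possibly of length zero. Take such paths from $\mathcal S$ to $\mathcal N[i]$. Every node of $\mathcal S$ is the first node of one path, and so appears nowhere else on them. Set $\phi_{jl}=1$ when $l$ immediately precedes $j$ on a path, and $\phi_{jl}=0$ otherwise. The system (15) is then uniquely solvable, and the endpoints hold all entries of $x$.

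Thus some $\kappa\times\kappa$ minor of the rows of $C(\phi)$ in $\mathcal N[i]$ is a nonzero rational function of $\phi$. Choose $\phi$ so that these $N$ minors and the determinant are all nonzero. We obtain a code with at most one check per agent.

For general $n$, take $q=\lceil n/\kappa\rceil$ copies of this code. Set the $\kappa q-n$ superfluous entries of $x$ to zero, and delete the coordinates in $\mathcal S$ that hold them. The result is a code with at most $q$ checks per agent, and (7) proves the first statement.

If $\mathcal G$ is $\kappa$-regular, choose a node $r$ and take $\mathcal S=\mathcal N_r$. For $n=\kappa$, use paths from $\mathcal S$ to $\mathcal N[i]\setminus\{r\}$, a set of at least $\kappa$ nodes. These paths avoid $r$, because the successor of $r$ would belong to $\mathcal S$. The construction therefore works with no coordinate or check at $r$, and $d_\kappa\le N-1$. When $\kappa$ divides $n$, (13) and (14) give $d_n=(N-1)n/\kappa$. ∎

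For an arbitrary connected graph, the memory per dimension is asymptotically the value of a linear program. Define $\partial_j\xi=(\xi_i-\xi_j)_{i\in\mathcal N_j}$ for $\xi\in\mathbb R^N$, and let

$$\beta(\mathcal G)=\min\Big\{\sum_jt_j\ :\ t\ge0,\ \ \sum_jt_j\dim(\partial_j\mathcal X)\ge\dim\mathcal X\ \text{ for all subspaces }\mathcal X\subseteq\mathbb 1^\perp\Big\}.$$

These are the subspace conditions of the Brascamp–Lieb inequalities [18]. The program is feasible, with $t=\mathbb 1$. It has finitely many distinct constraints, since their coefficients are bounded integers.

We use the following theorem on non-commutative rank [19], [20]. *Let $\mathcal B$ be a linear space of real square matrices. If $\dim(\mathcal B\mathcal Y)\ge\dim\mathcal Y$ for every subspace $\mathcal Y$, then $\mathcal B\otimes\mathbb R^{p\times p}$ contains an invertible matrix for some $p$.* Here $\mathcal B\mathcal Y$ is the span of all images. For rectangular matrices, the same hypothesis gives an injective matrix, as one sees by appending unrestricted columns to make the matrices square.

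**Proposition 7.1:** For a fixed connected graph, $M_n(\mathcal G)=\big(N-1+\beta(\mathcal G)\big)n+O(1)$.

*Proof:* By Proposition 3.1, $C$ is a code exactly when the map $(\partial_j\otimes C_j)_j$ is injective on $\mathbb 1^\perp\otimes\mathbb R^n$. Restricting it to $\mathcal X\otimes\mathbb R^n$ gives

$$n\dim\mathcal X\le\sum_jw_j\dim(\partial_j\mathcal X).$$

Hence $d_n\ge\beta n$.

Take a rational optimal solution $t_j=a_j/q$. Let $\mathcal B$ be the space of maps $(\partial_j\otimes C_j)_j$ on $\mathbb 1^\perp\otimes\mathbb R^q$, with arbitrary $C_j\in\mathbb R^{a_j\times q}$. Given a subspace $\mathcal Y$, let $\mathcal X$ be the smallest subspace with $\mathcal Y\subseteq\mathcal X\otimes\mathbb R^q$. Taking one $C_j$ of rank one and the others zero shows that

$$\mathcal B\mathcal Y=\bigoplus_j(\partial_j\mathcal X)\otimes\mathbb R^{a_j}.$$

This space has dimension at least $q\dim\mathcal X\ge\dim\mathcal Y$. The cited theorem gives a code in dimension $pq$ of length $p\sum_ja_j=\beta pq$. By (13), $d_n\le\beta n+pq\,d_1$ for all $n$. ∎

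## VIII. DIRECTED COMMUNICATION GRAPHS REVISITED

Algorithm $(A_1)$ requires two-way links [1, Remark 2.3], and so does $(A_4)$. We show that for the regular graphs of Theorem 7.1, the directed counterpart of the formula holds to within one vector for the whole network.

In this section, $\mathcal N_i$ is the set of agents from which $i$ receives. A directed graph is *strongly $\kappa$-connected* if $N>\kappa$ and it remains strongly connected after any $\kappa-1$ nodes are deleted.

**Theorem 8.1:** On a strongly $\kappa$-connected directed graph, there is an algorithm with $m_i\le n+\lceil n/\kappa\rceil$ and the guarantees of Theorem 5.1 and Corollary 5.1. If all out-degrees equal $\kappa$ and $\kappa$ divides $n$, then

$$0\le M_n(\mathcal G)-\Big(1+\frac1\kappa\Big)(N-1)n\le n .$$

*Proof:* Neither Proposition 6.1 nor the first implication of Proposition 3.1 uses the symmetry of the links. Thus (14) holds with $\Delta$ the maximum out-degree, and the lower bound follows.

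For the upper bound, we aggregate gradients along a tree, as in [21], and distribute the estimate in coded form. Choose a root $r$ and a spanning tree directed toward $r$. Let $\mathcal C_i$ be the set of children of $i$, and put $q=\lceil n/\kappa\rceil$. The root stores $u\in\mathbb R^n$. Every other agent stores $p_i\in\mathbb R^n$ and $z_i\in\mathbb R^q$. With $g_i=\nabla f_i(x_i)$, the updates are

$$u^+=u-\alpha g_r-\sum_{j\in\mathcal C_r}p_j,\qquad p_i^+=\alpha g_i+\sum_{j\in\mathcal C_i}p_j,\qquad z_i^+=\Theta_iu+\sum_{j\in\mathcal N_i\setminus\{r\}}\Phi_{ij}z_j,$$

where $\Theta_i=0$ unless $r\in\mathcal N_i$. Put $C=(I-\Phi)^{-1}\Theta$.

Agents with $r\in\mathcal N[i]$ use $x_i=u$. Any other agent $i$ is reached from $r$ by $\kappa$ internally disjoint paths. Split $u$ into $\kappa$ blocks of length $q$, padding with zeros, and copy one block along each path. For this choice of $(\Phi,\Theta)$, the rows of $C$ in $\mathcal N[i]$ have rank $n$. As in Theorem 7.1, this holds for all such $i$ simultaneously for generic $(\Phi,\Theta)$, which we may choose with $\|\Phi\|<1$. These agents use $x_i=Q_iz$, where $Q_i$ is local and $Q_iC=I$.

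It remains to verify the properties in Proposition 4.2 for $s=(u,p,z)$. Set $Wx=(x,0,Cx)$ and $Ys=u-\sum_{i\ne r}p_i$. Let $\Gamma g$ have $u=0$, $z=0$, and $p_i$ equal to the sum of the $g_j$ over the subtree rooted at $i$. Properties (a) and (b) follow by substitution. In the order $(p,u,z)$, the matrix $A$ is block triangular. Its diagonal blocks are a nilpotent matrix, $I_n$ and $\Phi$, which gives (c). The memory is $n+(N-1)(n+q)$. ∎

## IX. NUMERICAL EXAMPLE

The experiment in [1] uses a ring with $N=n=12$. For these values, the inexact algorithms $(A_2)$ and $(A_3)$ store 144 numbers, and $(A_1)$ stores 288. The results of Section VII give the following minima.

| Graph on 12 nodes | $d_{12}(\mathcal G)$ | $M_{12}(\mathcal G)$ |
|---|---|---|
| Path | 72 | 204 |
| Ring | 66 | 198 |
| $3\times4$ torus | 33 | 165 |
| Star or complete graph | 12 | 144 |

On the ring, the construction of Theorem 7.1 gives 12 numbers to each of three agents and 18 to each of the other nine. Exactness thus requires 54 numbers beyond those of the consensus-based algorithms, compared with the 144 added by $(A_1)$.

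## X. CONCLUSIONS

We determined the minimum memory of locally exact, time-invariant algorithms with one exchange per iteration, on every connected undirected graph. Each agent needs $n$ numbers, plus one for each equality constraint that it checks in a lifted problem. A linear algorithm attains this bound and converges without convexity of the individual costs.

The lower bound does not cover time-varying algorithms, states that grow without bound, maps that are not differentiable at the fixed point, or estimates produced by a proximal oracle. The optimal algorithm is designed offline from the graph, and we have not estimated the constant $\theta_0$ in its step-size bound. The best convergence rate attainable with a given amount of memory remains to be determined.

## REFERENCES

[1] I. Matei and J. S. Baras, "A non-consensus based distributed optimization algorithm," manuscript.

[2] A. Nedić and A. Ozdaglar, "Distributed subgradient methods for multi-agent optimization," *IEEE Trans. Automat. Control*, 2009.

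[3] J. Chen and A. H. Sayed, "Diffusion adaptation strategies for distributed optimization and learning over networks," *IEEE Trans. Signal Process.*, 2012.

[4] K. J. Arrow, L. Hurwicz and H. Uzawa, *Studies in Linear and Non-Linear Programming*, Stanford University Press, 1958.

[5] S. A. Alghunaim and A. H. Sayed, "Linear convergence of primal-dual gradient methods and their performance in distributed optimization," arXiv:1904.01196.

[6] W. Shi, Q. Ling, G. Wu and W. Yin, "EXTRA: An exact first-order algorithm for decentralized consensus optimization," *SIAM J. Optim.*, 2015.

[7] G. Qu and N. Li, "Harnessing smoothness to accelerate distributed optimization," *IEEE Trans. Control Netw. Syst.*, 2018.

[8] Z. Li, W. Shi and M. Yan, "A decentralized proximal-gradient method with network independent step-sizes and separated convergence rates," *IEEE Trans. Signal Process.*, 2019.

[9] A. Sundararajan, B. Van Scoy and L. Lessard, "A canonical form for first-order distributed optimization algorithms," *American Control Conference*, 2019.

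[10] E. K. Ryu, "Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting," *Math. Program.*, 2020.

[11] Y. Malitsky and M. K. Tam, "Resolvent splitting for sums of monotone operators with minimal lifting," *Math. Program.*, 2023.

[12] M. Morin, S. Banert and P. Giselsson, "Frugal splitting operators: Representation, minimal lifting, and convergence," *SIAM J. Optim.*, 2024.

[13] P. Vernimmen, F. Glineur, B. Goujaud and A. B. Taylor, "Limited-memory first-order methods: Identification, reconstruction, H-duality and application to optimized methods," arXiv:2611.21611.

[14] K. Mount and S. Reiter, "The informational size of message spaces," *J. Econom. Theory*, 1974.

[15] H. Abelson, "Lower bounds on information transfer in distributed computations," *J. ACM*, 1980.

[16] R. Koetter and M. Médard, "An algebraic approach to network coding," *IEEE/ACM Trans. Netw.*, 2003.

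[17] J. E. Dunbar, J. W. Grossman, J. H. Hattingh, S. T. Hedetniemi and A. A. McRae, "On weakly connected domination in graphs," *Discrete Math.*, 1997.

[18] J. Bennett, A. Carbery, M. Christ and T. Tao, "The Brascamp–Lieb inequalities: Finiteness, structure and extremals," *Geom. Funct. Anal.*, 2008.

[19] M. Fortin and C. Reutenauer, "Commutative/noncommutative rank of linear matrices and subspaces of matrices of low rank," *Sém. Lothar. Combin.*, 2004.

[20] G. Ivanyos, Y. Qiao and K. V. Subrahmanyam, "Non-commutative Edmonds' problem and matrix semi-invariants," *Comput. Complexity*, 2017.

[21] A. Agarwal and J. C. Duchi, "Distributed delayed stochastic optimization," *Advances in Neural Information Processing Systems*, 2011.
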